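# Block-Iterative Algorithms with Underrelaxed Bregman Projections and Arbitrary Weights

Claude

*Autonomous unpublished manuscript*

**Abstract**

Censor and Herman proved that their block-iterative scheme with underrelaxed Bregman projections converges when the nonzero weights stay away from zero and every set is used infinitely often. They left open whether it suffices that the weights of each set have a divergent sum. We show that it does. Let $f$ be a Bregman/Legendre function on $R^n$, or a function in their class. Consider finitely many closed convex sets that each meet the interior of $\operatorname{dom} f$ and have a common point in $\operatorname{dom} f$, possibly only on its boundary. The iterates then converge for *every* choice of weights, and the limit lies in each set whose weights have a divergent sum. For at least two sets in dimension at least two, divergence of all the sums characterizes the weights that solve all such problems. When progress is counted in sweeps, in which every set collects unit weight, the convergence is uniform in the weights. For entropy projections onto polyhedra the error after $N$ sweeps is $O(1/N)$, and this order is sharp.

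**Key Words.** convex feasibility, Bregman projections, Legendre functions, block-iterative algorithms, vanishing weights, rate of convergence.

## 1 Introduction

Given closed convex sets $C_1,\dots,C_m\subseteq R^n$, the *convex feasibility problem* asks for a point of $C:=\cap_{i=1}^m C_i$. Projection algorithms approach it through the individual sets, and since Bregman [6] it has been known that the projections need not be orthogonal. Let $f$ be a Legendre function, let $S:=\operatorname{int}(\operatorname{dom} f)$, and let

$$D(x,y):=f(x)-f(y)-\langle\nabla f(y),x-y\rangle,\qquad x\in\operatorname{dom} f,\ y\in S,\tag{1}$$

be its *Bregman distance*. If $C_i\cap S\ne\emptyset$, every $y\in S$ has a *Bregman projection* $P_i(y)\in C_i\cap S$, which minimizes $D(\cdot,y)$ over $C_i$.

Censor and Herman [7] defined underrelaxation for these projections and arrived at the block-iterative step

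$$\nabla f(x^{k+1})=\nabla f(x^k)+\sum_{i=1}^m w_i^k\bigl(\nabla f(P_i(x^k))-\nabla f(x^k)\bigr),\tag{2}$$

where $w_i^k\ge0$ and $\sum_{i=1}^m w_i^k\le1$. Each $w_i^k$ is the product of a block weight and a relaxation parameter, and we simply call it a *weight*. Their main result [7, Theorem 6] gives convergence to a point of $C$ when $f$ is both a Bregman function and a Legendre function and $C\cap\operatorname{dom} f\neq\emptyset$. It requires that all nonzero weights be at least some fixed $\varepsilon>0$ and that every set be used infinitely often. The assumption $C_i\cap S\neq\emptyset$ is implicit there, since (2) is undefined without it.

The lower bound on the weights excludes even the cyclic method with relaxation parameters $1/(k+1)$. For orthogonal projections no such bound is needed: Aharoni and Censor [1] assume only

$$\sum_{k=0}^\infty w_i^k=+\infty,\qquad i=1,\dots,m.\tag{3}$$

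Censor, Reem and Zaknoon [8] extended that theorem to continuous cutters, still in the Euclidean geometry. For Bregman distances, Bauschke and Borwein [3, Theorem 8.1] treat *Bregman/Legendre functions*, but with one unrelaxed projection per step; see also Censor and Reich [9]. The block-iterative methods of Bauschke, Borwein and Combettes [4] work in Banach spaces, with a feasible point in $S$ and stronger restrictions on the control. Censor and Herman [7, Section 4] explicitly leave open whether a condition like (3) suffices for (2), and we know of no later answer.

The difficulty lies at the boundary of $S$. On a bounded set, an orthogonal projection applied with weight $w$ moves the iterate by $O(w)$, and the Euclidean argument rests on this. Near the boundary of $S$ the gradient differences in (2) can be unbounded, and a step of arbitrarily small weight can move the iterate by a fixed distance (Example 16).

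Three questions arise. (i) Does (3) suffice, even if all solutions lie on the boundary of $S$, and what happens without it? (ii) Can (3) be weakened further? (iii) Can the speed of convergence be bounded independently of the weights?

Theorem 9 answers the first question. It covers the functions of [7] and all Bregman/Legendre functions when $C\cap\operatorname{dom} f\ne\emptyset$, and all Legendre functions with open $\operatorname{dom} f^*$ when $C\cap S\neq\emptyset$. In these cases the iterates converge for arbitrary weights, and the limit is feasible under (3). Theorem 15 answers the second question in the negative for $m,n\ge2$.

For the third question we count *sweeps*, which are periods during which every set collects total weight at least one. Theorem 9 shows that the number of sweeps needed for a given accuracy is bounded independently of the weights. For entropy projections onto polyhedra, Theorem 10 gives the sharp error bound $O(1/N)$ after $N$ sweeps, and a geometric bound if a strictly positive solution exists.

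The closest earlier rates concern particular controls. Kostic and Salzo [13] prove linear rates for greedy and random projections onto affine sets with a common point in $S$. Peyré [15] bounds the dual gap of alternating entropy projections onto two affine sets with a positive common point. Wang [17] obtains the sharp order $O(1/k)$ for the Sinkhorn algorithm when the limit may lie on the boundary. Theorem 10 gives this order, per sweep, for any number of polyhedra and any weights satisfying (3). We make no attempt to obtain good constants.

Section 2 proves the inequality that replaces the Euclidean step estimate. Section 3 sets up the scheme, and Section 4 proves its convergence. Section 5 treats entropy projections, and Section 6 examines the necessity of the assumptions. The definitions and known results that we use are collected in an Appendix (Section 7).

## 2 Convex Combinations and Level Sets of Bregman Distances

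Throughout, $f$ is a Legendre function on $R^n$. Let $y^1,\dots,y^r\in S$, and let $w_1,\dots,w_r\geq 0$ have sum one. By Theorem 18, a unique $y\in S$ satisfies

$$\nabla f(y)=\sum_{i=1}^r w_i\nabla f(y^i).\tag{4}$$

This is the *convex combination with respect to $f$* of Censor and Reich [9]. Substitution in (1) gives, as in [7, Equation (31)],

$$D(u,y)=\sum_{i=1}^r w_i\bigl(D(u,y^i)-D(y,y^i)\bigr)\quad\text{for all }u\in\operatorname{dom} f.\tag{5}$$

In particular, for $z\in\operatorname{dom} f$ and $\alpha\geq0$, the level set

$$L=L(z,\alpha):=\{y\in S\mid D(z,y)\le\alpha\}\tag{6}$$

is closed under such combinations. We need the usual axioms on $D$ only along one level set.

**Definition 1** *The level set $L$ is regular if the following hold.*

*(i) $L$ is bounded.*

*(ii) If $y^\nu\in L$ and $y^\nu\to y$, then $y\in\operatorname{dom} f$ and $D(y,y^\nu)\to0$.*

*(iii) For every $r>0$ there is an $\eta(r)>0$ such that $u\in\operatorname{cl}L$, $y\in L$ and $D(u,y)\le\eta(r)$ imply $\|u-y\|<r$.*

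**Proposition 2** *Let $z\in\operatorname{dom} f$. The set $L(z,\alpha)$ is regular in each of the following cases:*

*(a) $f$ is a Bregman function with zone $S$;*

*(b) $f$ is a Bregman/Legendre function;*

*(c) $z\in S$ and $\operatorname{dom} f^*$ is open;*

*(d) $z\in S$ and $\alpha>0$ is sufficiently small.*

*In cases (c) and (d) it is a compact subset of $S$.*

**Proof.** We begin with (c) and (d). The closed convex function $\psi(\xi):=f(z)+f^*(\xi)-\langle z,\xi\rangle$ satisfies $D(z,y)=\psi(\nabla f(y))$. Its minimum value is $0$, attained only at $\nabla f(z)$. Hence the sets $\{\psi\le\alpha\}$ are compact and shrink to $\{\nabla f(z)\}$ as $\alpha\downarrow0$. In both cases, therefore, $\{\psi\le\alpha\}\subseteq\operatorname{int}(\operatorname{dom} f^*)$, and $L=\nabla f^*(\{\psi\le\alpha\})$ is a compact subset of $S$. Regularity follows because $D$ is continuous on $L\times L$ and vanishes only on the diagonal.

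In case (b) we may now assume $z\notin S$. Properties (i) and (ii) are part of Definition 20 in case (a). In case (b) they follow from BL1, BL2 and the continuity of $D$ on $S\times S$.

If (iii) fails, there are $u^\nu\in\operatorname{cl}L$ and $y^\nu\in L$ with $D(u^\nu,y^\nu)\to0$, $u^\nu\to u$, $y^\nu\to y$ and $u\ne y$. Both limits lie in $\operatorname{cl}L\subseteq\operatorname{dom} f$. In case (a) this contradicts Definition 20(v).

In case (b), replace $u^\nu$ by $(1-1/\nu)u^\nu+y^\nu/\nu\in S$. This preserves the limit and, by convexity, does not increase $D(u^\nu,y^\nu)$. By BL3, at least one of $u,y$ lies in $S$. The points $q_s^\nu:=(1-s)y^\nu+su^\nu$, $0<s<1$, thus converge to points of $S$. Since $D(q_s^\nu,y^\nu)\to0$, we get

$$f(q^\nu_{1/4})+f(q^\nu_{3/4})-2f(q^\nu_{1/2})=D(q^\nu_{1/4},y^\nu)+D(q^\nu_{3/4},y^\nu)-2D(q^\nu_{1/2},y^\nu)\to0,$$

contrary to the strict convexity of $f$ on $S$. ■

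For $\bar x\in\operatorname{cl}L$, the function $D(\bar x,\cdot)$ may be unbounded on $L$. The next proposition, which is the key to the convergence proof, shows that it is dominated by $D(y,\cdot)$ for all nearby $y\in L$.

**Proposition 3** *Let $L$ be regular and let $\bar x\in\operatorname{cl}L$. There are $r>0$ and $M>0$ such that*

$$D(\bar x,p)\le M\bigl(1+D(y,p)\bigr)\quad\text{for all }p,y\in L\text{ with }\|y-\bar x\|<r.\tag{7}$$

**Proof.** Otherwise there are $y^\nu,p^\nu\in L$, $\nu\ge1$, with $y^\nu\to\bar x$ and $D(\bar x,p^\nu)>\nu(1+D(y^\nu,p^\nu))$. Put $s_\nu:=1/D(\bar x,p^\nu)\in(0,1)$ and define $q^\nu\in L$ by

$$\nabla f(q^\nu)=(1-s_\nu)\nabla f(y^\nu)+s_\nu\nabla f(p^\nu).$$

By (5), $D(y^\nu,q^\nu)\le s_\nu D(y^\nu,p^\nu)<1/\nu$. Definition 1(iii) gives $q^\nu\to\bar x$, and Definition 1(ii) then gives $D(\bar x,q^\nu)\to0$. However, subtracting (5) for $u=y^\nu$ from (5) for $u=\bar x$ yields

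$$D(\bar x,q^\nu)-D(y^\nu,q^\nu)=(1-s_\nu)D(\bar x,y^\nu)+1-s_\nu D(y^\nu,p^\nu)\ge1-1/\nu,$$

a contradiction. ■

## 3 The Block-Iterative Algorithmic Scheme With Arbitrary Weights

Fix $z\in C\cap\operatorname{dom} f$ and a regular level set $L=L(z,\alpha)$. The convergence proof uses only two properties of projections.

**Definition 4** *A map $T_i$ that assigns to each $x\in L$ a nonempty set $T_i(x)\subseteq S$ is admissible for $C_i$ if the following hold.*

*(i) $D(c,p)\le D(c,x)$ for all $x\in L$, $p\in T_i(x)$ and $c\in C_i\cap\operatorname{dom} f$.*

*(ii) For every $\bar x\in(\operatorname{cl}L)\setminus C_i$ there are $r,\gamma>0$ such that $D(z,x)-D(z,p)\ge\gamma$ whenever $x\in L$, $\|x-\bar x\|<r$ and $p\in T_i(x)$.*

Taking $c=z$ in (i) shows that $T_i(x)\subseteq L$.

**Proposition 5** *If $C_i\cap S\ne\emptyset$, then $T_i(x)=\{P_i(x)\}$ is admissible for $C_i$.*

**Proof.** Property (i) follows from (25) in the Appendix. For (ii), take $r=\frac12\operatorname{dist}(\bar x,C_i)$. If $x\in L$ and $\|x-\bar x\|<r$, then $P_i(x)\in L$ and $\|P_i(x)-x\|\ge r$. Hence $D(z,x)-D(z,P_i(x))\ge D(P_i(x),x)>\eta(r)$. ■

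Given admissible maps $T_1,\dots,T_m$, a *run* is a sequence that starts at some $x^0\in L$ and satisfies

$$\nabla f(x^{k+1})=\sum_{i=1}^{m+1}w_i^k\nabla f(p_i^k),\qquad p_i^k\in T_i(x^k)\ \ (i\le m),\qquad p_{m+1}^k=x^k,\tag{8}$$

with arbitrary $w_i^k\ge0$ such that $\sum_{i=1}^{m+1}w_i^k=1$. For Bregman projections this is (2).

By (5), $D(c,x^k)$ is nonincreasing in $k$ for every $c\in C\cap\operatorname{dom} f$. In particular, a run is well defined and stays in $L$. With $E_k:=D(z,x^k)$ and $g_i^k:=D(z,x^k)-D(z,p_i^k)\ge0$, identity (5) reads

$$E_k-E_{k+1}=\sum_{i=1}^{m+1}w_i^k\bigl(g_i^k+D(x^{k+1},p_i^k)\bigr).\tag{9}$$

**Remark 6** Let $f(x)=\frac12\|x\|^2$, and let $U_i$ be a continuous cutter with fixed point set $C_i$, so that $\langle x-U_ix,c-U_ix\rangle\le0$ for $c\in C_i$. For $p=x+\lambda(U_ix-x)$ with $\lambda\geq 0$ we have $D(c,x)-D(c,p)\ge\frac12\lambda(2-\lambda)\|U_ix-x\|^2$. Letting $\lambda$ range over a compact subinterval of $(0,2)$ therefore defines an admissible map. Thus (8) also contains the method of [1], including overrelaxation, and the unperturbed method of [8].

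## 4 A Convergence Theorem

We first make the notion of a sweep precise.

**Definition 7** *Let $k_0:=0$, and let $k_{N+1}$ be the least $l>k_N$, if there is one, such that $\sum_{t=k_N}^{l-1}w_i^t\ge1$ for all $i=1,\dots,m$. The steps $k_N,\dots,k_{N+1}-1$ form a sweep, and $N(k):=\max\{N\mid k_N\le k\}$.*

Condition (3) holds if and only if $N(k)\to\infty$.

The next proposition says that no run can move far without a definite decrease of $E_k$, however many steps it takes. Its strategy, which weighs the progress toward $z$ against the drift away from another point, comes from Aharoni and Censor [1]. The new element is that Proposition 3 charges the unbounded part of the drift to the terms $D(x^{k+1},p_i^k)$ in (9).

**Proposition 8** *In the setting of Section 3, for every $\varepsilon>0$ there is a $\delta>0$ such that, for every run and all $k\le l$, the inequality $E_k-E_l<\delta$ implies $\|x^k-x^l\|<\varepsilon$.*

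**Proof.** Fix $\bar x\in\operatorname{cl}L$ and let $I_{out}:=\{i\le m\mid\bar x\notin C_i\}$. Choose $r\in(0,\varepsilon)$, $M>0$ and $\gamma\in(0,1]$ so that (7) holds and Definition 4(ii) holds for all $i\in I_{out}$. Put

$$\eta:=\eta(r/2),\qquad\delta(\bar x):=\min\Bigl\{\frac{\eta}{m+1},\ \frac{\gamma}{m+1},\ \frac{\gamma\eta}{2M}\Bigr\}.\tag{10}$$

Consider a run with $D(\bar x,x^k)\le\eta/2$ and $E_k-E_l<\delta(\bar x)$. We claim that

$$D(\bar x,x^t)\le\frac\eta2+\frac M\gamma(E_k-E_t)\qquad\text{for }k\le t\le l.\tag{11}$$

By (10), the right-hand side is at most $\eta$. The claim holds for $t=k$, so assume it for some $t<l$.

We first locate $x^{t+1}$. Some $i\le m+1$ has $w_i^t\ge1/(m+1)$. For this index, (9) and (10) give

$$g_i^t+D(x^{t+1},p_i^t)<\min\{\eta,\gamma\}.$$

Since $\|x^t-\bar x\|<r/2$ and $g_i^t<\gamma$, we have $i\notin I_{out}$. Therefore $D(\bar x,p_i^t)\le D(\bar x,x^t)\le\eta$. By Definition 1(iii), both $\bar x$ and $x^{t+1}$ are at distance less than $r/2$ from $p_i^t$. Hence $\|x^{t+1}-\bar x\|<r$.

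We may now apply (7) with $y=x^{t+1}$. For every $i\in I_{out}$ we have $g_i^t\ge\gamma$, and so

$$D(\bar x,p_i^t)\le M\bigl(1+D(x^{t+1},p_i^t)\bigr)\le\frac M\gamma\bigl(g_i^t+D(x^{t+1},p_i^t)\bigr).$$

All other indices satisfy $D(\bar x,p_i^t)\le D(\bar x,x^t)$. By (5) and (9),

$$D(\bar x,x^{t+1})\le\sum_{i=1}^{m+1}w_i^tD(\bar x,p_i^t)\le D(\bar x,x^t)+\frac M\gamma(E_t-E_{t+1}).$$

This proves (11). It follows that $x^k$ and $x^l$ are both within $r/2$ of $\bar x$, so $\|x^k-x^l\|<\varepsilon$.

By Definition 1(ii), each $\bar x\in\operatorname{cl}L$ has an open neighborhood $U$ such that $D(\bar x,y)\le\eta/2$ for $y\in U\cap L$, with the $\eta$ belonging to $\bar x$. Finitely many of these neighborhoods cover the compact set $\operatorname{cl}L$. The least of the corresponding numbers $\delta(\bar x)$ is the required $\delta$. ■

**Theorem 9** *Let $f$ be a Legendre function, let $C_1,\dots,C_m$ be closed convex sets, and let $z\in C\cap\operatorname{dom} f$. Assume that $L=L(z,\alpha)$ is regular and that $T_i$ is admissible for $C_i$, $1\le i\le m$. Then:*

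*(i) Every run converges to a point $x^*\in\operatorname{dom} f$, and $D(x^*,x^k)\to0$.*

*(ii) The limit lies in every $C_i$ for which $\sum_kw_i^k=+\infty$. In particular, (3) implies $x^*\in C$.*

*(iii) For every $\varepsilon>0$ there is an $N_\varepsilon$, independent of the run and hence of the weights and of $x^0\in L$, with the following property. If $N(k)\ge N_\varepsilon$, then some $c\in C\cap\operatorname{dom} f$ satisfies $\|x^t-c\|<\varepsilon$ for all $t\ge k$.*

*In cases (a), (b) and (c) of Proposition 2, these conclusions apply to the scheme (2) from any $x^0\in S$, provided that every $C_i$ meets $S$.*

**Proof.** The sequence $\{E_k\}$ is nonincreasing and nonnegative, so it converges. By Proposition 8, $\{x^k\}$ is a Cauchy sequence. Definition 1(ii) completes the proof of (i).

If $x^*\notin C_i$, then Definition 4(ii) gives $g_i^k\ge\gamma>0$ for all large $k$. By (9), $\sum_kw_i^kg_i^k\le\alpha$. Hence $\sum_kw_i^k<+\infty$, which proves (ii).

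Suppose that (iii) fails for some $\varepsilon$. For each $\nu\geq1$, choose a run and an index $k$ with $N(k)\ge\nu$ for which no suitable $c$ exists. During one of the first $\nu$ sweeps of this run, $E_t$ decreases by at most $\alpha/\nu$. Let $y^\nu$ be the first iterate of that sweep.

Each $i\le m$ collects weight at least one during the sweep. By (9), the sweep therefore contains a step $t$ with $g_i^t\le\alpha/\nu$, and we denote the iterate $x^t$ by $y^{\nu,i}$. Proposition 8 gives $y^{\nu,i}-y^\nu\to0$. Passing to a subsequence, we may assume that $y^\nu\to c\in\operatorname{cl}L$. Then $y^{\nu,i}\to c$, and Definition 4(ii) forces $c\in C_i$ for every $i$.

By Definition 1(ii), $c\in\operatorname{dom} f$ and $D(c,y^\nu)\le\eta(\varepsilon)$ for large $\nu$. Since $c\in C$, the same bound holds for all later iterates of the $\nu$-th run. They are thus within $\varepsilon$ of $c$, contrary to the choice of that run.

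The last assertion follows from Propositions 2 and 5, with any $\alpha\geq D(z,x^0)$. ■

Case (a) settles the question of Censor and Herman and contains their theorem, because their condition on the weights implies (3). Case (b) contains the convergence statement of [3, Theorem 8.1] and includes Burg's entropy. Case (c) includes the negative von Neumann entropy when there is a positive definite feasible matrix.

## 5 An Example: The Sharp Rate for Entropy Projections onto Polyhedra

Let $f(x)=\sum_jx_j\log x_j$ on $R^n_+$. This is a Legendre function and a Bregman function with zone $S=\operatorname{int}R^n_+$; see [10, Lemma 2.1.3]. Here $D(x,y)=\sum_jh(x_j,y_j)$, where $h(a,b):=a\log(a/b)-a+b$. Taylor's formula and the inequality $\log t\le t-1$ give

$$\frac{(a-b)^2}{2\max\{a,b\}}\le h(a,b)\le\frac{(a-b)^2}{b},\qquad a\ge0,\ b>0.\tag{12}$$

**Theorem 10** *Let $C_1,\dots,C_m$ be polyhedra, each containing a strictly positive vector. Assume that $C_+:=C\cap R^n_+\ne\emptyset$, and let $x^0\in S$. There is a $K$, depending only on the sets and on $x^0$, such that for all weights satisfying (3) the entropy iterates (2) and their limit $x^*\in C_+$ obey*

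$$\|x^k-x^*\|\le\frac{K}{N(k)+1}\qquad\text{for all }k\ge0.\tag{13}$$

*If $C\cap S\ne\emptyset$, the bound improves to $Kq^{N(k)}$, where $q<1$ also depends only on the sets and on $x^0$.*

We fix notation for the proof. Choose $z\in C_+$ with largest support $J$. By convexity, all points of $C_+$ vanish outside $J$. Let $L=L(z,D(z,x^0))$. There are constants $0<\beta\le1\le B$ such that every $y\in L$ satisfies $y_j\le B$ for all $j$ and $y_j\ge\beta$ for $j\in J$.

Put $d_k:=\operatorname{dist}(x^k,C_+)$. Then $d_k\le\bar d$ for a constant $\bar d$, and $x_j^k\le d_k$ for $j\notin J$. No constant in this section, including those in $O(\cdot)$, depends on the weights or on the iteration index. Finally, let

$$\Delta_t:=\sum_{i=1}^{m+1}w_i^t\bigl(D(p_i^t,x^t)+D(x^{t+1},p_i^t)\bigr).\tag{14}$$

By (12) and the triangle inequality,

$$\sum_iw_i^t\|p_i^t-x^t\|^2\le2B\Delta_t,\qquad\|x^{t+1}-x^t\|^2\le4B\Delta_t.\tag{15}$$

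Monotonicity of Bregman distances alone confines the iterates after $x^k$ to a ball of radius $O(\sqrt{d_k})$. We need radius $O(d_k)$, and obtain it from a second Lyapunov function. The following lemma is a version of the boundedness theorems of Block and Levin [5] and of Aharoni, Duchet and Wajnryb [2]. The maximum over subspaces in its proof is modeled on a construction from scattering theory due to Graf [11]. For $\omega\in[\beta,B]^J$ we write $\langle u,v\rangle_\omega:=\sum_{j\in J}\omega_ju_jv_j$.

**Lemma 11** *For every finite set $A\subset R^J$ there is a constant $\Gamma$ with the following property. For all $\omega\in[\beta,B]^J$ and $\sigma>0$ there is a convex function $V$ on $R^J$, $1$-Lipschitz for $\|\cdot\|_\omega$, such that $V(v)\ge\|v\|_\omega$, $V(0)\le\Gamma\sigma$, and*

$$V(v+g)\ge V(v)\quad\text{for all }v\text{ and all }g\in\operatorname{cone}\{a\in A\mid\langle a,v\rangle_\omega\ge-\sigma\}.\tag{16}$$

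**Proof.** All metric notions in this proof refer to $\langle\cdot,\cdot\rangle_\omega$. Let $\mathcal F$ be the finite family of subspaces spanned by subsets of $A$, including $\{0\}$. There are $\Lambda,\mu>0$, independent of $\omega$, such that $\|a\|\le\Lambda$ for $a\in A$, and $\operatorname{dist}(a,F)\ge\mu$ for $F\in\mathcal F$ and $a\in A\setminus F$. Choose $0=\Gamma_0<\Gamma_1<\dots<\Gamma_{|J|}=:\Gamma$ with $\mu^2(\Gamma_{s+1}^2-\Gamma_s^2)>(1+\Lambda\Gamma_s)^2$, and set

$$V(v):=\max_{F\in\mathcal F}\bigl(\operatorname{dist}(v,F)^2+\sigma^2\Gamma_{\dim F}^2\bigr)^{1/2}.$$

All the stated properties except (16) are immediate.

Let $F$ attain the maximum at $v$, let $s=\dim F$, and let $e$ be the component of $v$ orthogonal to $F$. Comparison with the subspace $\{0\}$ gives $\|v-e\|\le\sigma\Gamma_s$. For $a\in A\setminus F$, comparison with $F+\operatorname{span}\{a\}$ gives

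$$\frac{\langle a,e\rangle^2}{\operatorname{dist}(a,F)^2}\ge\sigma^2(\Gamma_{s+1}^2-\Gamma_s^2),\qquad\text{so that}\qquad|\langle a,e\rangle|>\sigma(1+\Lambda\Gamma_s).$$

If also $\langle a,v\rangle\ge-\sigma$, then $\langle a,e\rangle\ge-\sigma(1+\Lambda\Gamma_s)$, and hence $\langle a,e\rangle>0$. For $a\in F$ we have $\langle a,e\rangle=0$. Thus every $g$ in (16) satisfies $\langle g,e\rangle\ge0$, and

$$\operatorname{dist}(v+g,F)^2\ge\|e\|^2+2\langle g,e\rangle\ge\operatorname{dist}(v,F)^2.$$

This proves (16). ■

**Lemma 12** *For every $K_0\ge1$ there is a constant $K_1$ with the following property. Let $k\le l$, $0<\rho\le d_k$ and $I\subseteq\{1,\dots,m\}$, and let $c\in R^n_+$ belong to every $C_i$ with $i\notin I$. If*

$$\|c-x^k\|\le K_0\rho,\qquad\max_{k\le t\le l}D(c,x^t)\le K_0\rho,\qquad\sum_{t=k}^{l-1}\sum_{i\in I}w_i^t\|p_i^t-x^t\|\le K_0\rho,\tag{17}$$

*then $\|x^l-x^k\|\le K_1\sqrt{\rho d_k}$.*

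**Proof.** Constants in this proof may depend on $K_0$. Put $s:=\sqrt{\rho d_k}\ge\rho$. Suppose that $y\in L$ and $D(c,y)\le K_0\rho$. By (12), $|y_j-c_j|^2\le2K_0\rho(c_j+|y_j-c_j|)$, so

$$|y_j-c_j|\le2K_0\rho+\sqrt{2K_0\rho c_j}.$$

We have $\rho\le\bar d$, $c_j=O(d_k)$ for $j\notin J$, and $c_j=O(1)$ for $j\in J$. Therefore

$$|y_j-c_j|=O(s)\ \ (j\notin J),\qquad h(x_j^k,y_j)\le\frac{(y_j-x_j^k)^2}{\beta}=O(\rho)\ \ (j\in J).\tag{18}$$

Taking $y=x^l$ gives the required bound for the coordinates outside $J$.

For the coordinates in $J$, describe each $C_i$ by finitely many inequalities $\langle a,x\rangle\le b$, and let $A$ consist of the restrictions $a_J$ of all these normals. Put $\omega:=x^k_J$ and $v(y):=(\log(y_j/\omega_j))_{j\in J}$.

Let $k\le t<l$, $i\in\{1,\dots,m\}\setminus I$ and $p=p_i^t$. Since $D(c,p)\le D(c,x^t)$, (18) holds for $y=p$. By (24), $v(x^t)-v(p)$ is a nonnegative combination of vectors $a_J$ whose inequalities are active at $p$. Each such normal satisfies $\langle a,p-c\rangle\ge0$, because $c\in C_i$. The identity $\omega_jv_j(p)=p_j-x_j^k-h(x_j^k,p_j)$, together with (17) and (18), now gives

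$$\langle a_J,v(p)\rangle_\omega=\langle a,p-c\rangle+O(s)\ge-\sigma,$$

where $\sigma$ is a fixed positive multiple of $s$. For the function $V$ of Lemma 11, it follows that $V(v(p_i^t))\le V(v(x^t))$. This is trivially true for $i=m+1$ as well.

For $i\in I$ we have $V(v(p_i^t))\le V(v(x^t))+O(\|p_i^t-x^t\|)$, because the logarithm is Lipschitz on $[\beta,B]$. Now $v(x^{t+1})=\sum_iw_i^tv(p_i^t)$ and $v(x^k)=0$. Convexity of $V$ and the last bound in (17) yield

$$\|v(x^l)\|_\omega\le V(v(x^l))\le V(0)+O(\rho)=O(s).$$

Since $|x_j^l-x_j^k|\le B|v_j(x^l)|$ for $j\in J$, the lemma follows. ■

**Lemma 13** *There is a constant $\varepsilon_0\in(0,1)$ such that every sweep $k,\dots,l-1$ satisfies $\sum_{t=k}^{l-1}\Delta_t\ge\varepsilon_0^2d_k^2$.*

**Proof.** For $I\subseteq\{1,\dots,m\}$ and a set $Z$ of coordinates disjoint from $J$, consider the polyhedron

$$Q(I,Z):=\{u\in R^n_+\mid u\in C_i\text{ for }i\notin I,\ u_j=0\text{ for }j\in Z\}\supseteq C_+.$$

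There are finitely many of these. By Theorem 22, there is an $H\ge1$ such that $\operatorname{dist}(x,Q(I,Z))\le H\rho$ whenever $\rho>0$, $x\in R^n_+$, $\operatorname{dist}(x,C_i)\le\rho$ for $i\notin I$, and $x_j\le\rho$ for $j\in Z$.

Let $K_0:=n+H^2+2+8\sqrt nB$, take $K_1$ from Lemma 12, and put $\Theta:=\max\{8K_1,4H,16\sqrt B\}$. Choose $\varepsilon_{m+n+1}\in(0,1/H)$ with $\varepsilon_{m+n+1}\bar d\le\beta$, and define $\varepsilon_s:=(\varepsilon_{s+1}/\Theta)^2$ for $s=m+n,\dots,0$.

Suppose that $\sum_{t=k}^{l-1}\Delta_t<\varepsilon_0^2d_k^2$. One of the $m+n+1$ disjoint intervals $(\varepsilon_sd_k,\varepsilon_{s+1}d_k]$ contains none of the $m+n$ numbers $\operatorname{dist}(x^k,C_i)$ and $x_j^k$. Call this interval $(\rho,\tau]$. Then

$$\sum_{t=k}^{l-1}\Delta_t<\rho^2,\qquad\rho\le\sqrt{\rho d_k}=\tau/\Theta,\qquad\tau\le\beta\le1.\tag{19}$$

Let $I:=\{i\mid\operatorname{dist}(x^k,C_i)>\tau\}$ and $Z:=\{j\mid x_j^k\le\rho\}$. The set $Z$ is disjoint from $J$, and $x_j^k>\tau$ for $j\notin Z$. Let $c$ be the point of $Q(I,Z)$ nearest to $x^k$. Then $\|c-x^k\|\le H\rho\le\tau/4$, and (12) gives

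$$D(c,x^k)\le n\rho+H^2\rho^2/\tau\le(n+H^2)\rho.$$

Moreover $I\ne\emptyset$, since otherwise $c\in C_+$ and $d_k\le H\rho<d_k$.

We show by induction that $\|x^t-x^k\|\le\tau/8$ for $k\le t\le l$. Let $k<l'\le l$ and assume this for $k\le t<l'$. For these $t$ and for $i\in I$ we have $\|p_i^t-x^t\|\ge\tau/2$. Hence (15) and (19) give

$$\sum_{t=k}^{l'-1}\sum_{i\in I}w_i^t\le\frac{8B\rho^2}{\tau^2},\qquad\sum_{t=k}^{l'-1}\sum_{i\in I}w_i^t\|p_i^t-x^t\|\le\frac{4B\rho^2}{\tau}\le K_0\rho.\tag{20}$$

For such a $t$, let $y=x^{t+1}$. By (15) and (19), $\|y-x^k\|\le\tau/8+2\sqrt B\rho\le\tau/4$. Thus $\|y-c\|\le\tau/2$, and $y_j\ge3\tau/4$ for $j\notin Z$. Since $c$ vanishes on $Z$, we obtain $|c_j-y_j|\le y_j$ for all $j$.

The reflected point $u:=2y-c$ therefore lies in $R^n_+$; Pauwels [14] uses a similar reflection. For every $p\in S$, (1) and (12) give

$$\begin{aligned}D(c,p)&\le D(c,p)+D(u,p)=2D(y,p)+D(c,y)+D(u,y)\\&\le2D(y,p)+2\sum_j|c_j-y_j|\le2D(y,p)+\sqrt n\,\tau.\end{aligned}$$

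Use this in (5) for $i\in I$, and use $D(c,p_i^t)\le D(c,x^t)$ for the other indices. We get

$$D(c,x^{t+1})\le D(c,x^t)+2\Delta_t+\sqrt n\,\tau\sum_{i\in I}w_i^t.$$

Summing, and using (19) and (20), we find that for $k\le t\le l'$

$$D(c,x^t)\le(n+H^2)\rho+2\rho^2+8\sqrt nB\rho^2/\tau\le K_0\rho.$$

Lemma 12 now gives $\|x^{l'}-x^k\|\le K_1\tau/\Theta\le\tau/8$, which completes the induction.

Consequently (20) holds with $l'=l$. The indices in the nonempty set $I$ then collect total weight at most $8B/\Theta^2<1$, contrary to the definition of a sweep. ■

**Proof of Theorem 10.** The limit $x^*\in C_+$ exists by Theorem 9. Let $\phi_t:=\inf_{c\in C_+}D(c,x^t)$. By (5) and (25), $\phi_t-\phi_{t+1}\ge\Delta_t$. If $c$ is the point of $C_+$ nearest to $x^k$, then (12) gives

$$\phi_k\le D(c,x^k)\le d_k^2/\beta+(n-|J|)d_k=O(d_k).\tag{21}$$

Since $D(c,x^t)$ is nonincreasing, Lemma 12 applies with $I=\emptyset$ and $\rho=d_k$. It gives $\|x^l-x^k\|=O(d_k)$ for all $l\geq k$. This also holds if $d_k=0$, because the run is then constant from $k$ on. Hence

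$$\|x^l-x^*\|=O(d_k)\qquad\text{for all }l\ge k.\tag{22}$$

Write $\Phi_N:=\phi_{k_N}$. By Lemma 13 and (21), there is a constant $\kappa>0$ with

$$\Phi_N-\Phi_{N+1}\ge\varepsilon_0^2d_{k_N}^2\ge\kappa\Phi_N^2.\tag{23}$$

As long as $\Phi_{N+1}>0$, this implies $1/\Phi_{N+1}\ge1/\Phi_N+\kappa$. Thus $\Phi_N\le1/(\kappa N)$ for $N\ge1$.

Summing the first inequality of (23) from $N$ to $2N-1$, we find a $\nu$ in this range with $d_{k_\nu}^2\le1/(\varepsilon_0^2\kappa N^2)$. If $N(k)\ge2$, we take $N=\lfloor N(k)/2\rfloor$, and (22) yields (13). If $N(k)\le1$, then (13) follows from the boundedness of $L$.

If $C\cap S\ne\emptyset$, then $|J|=n$. Now (21) and (23) give $\Phi_{N+1}\le(1-\beta\varepsilon_0^2)\Phi_N$ and $d_{k_N}^2\le\Phi_N/\varepsilon_0^2$. By (22), the geometric bound holds with $q=(1-\beta\varepsilon_0^2)^{1/2}$. ■

**Remark 14** The order in (13) cannot be improved. In $R^2$, take $C_1=\{x_1+x_2=1\}$ and $C_2=\{x_1=1\}$. Projecting onto $C_1$ and then onto $C_2$ sends $(1,t)$ to $(1,t/(1+t))$. From $x^0=(1,1)$, the iterate after $N$ sweeps is $(1,1/(N+1))$, and the limit is $(1,0)$.

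## 6 On the Necessity of the Assumptions

We first show that (3) cannot be weakened, whichever Legendre function is used.

**Theorem 15** *Let $m,n\ge2$, let $f$ be a Legendre function on $R^n$, and fix weights that violate (3). There are hyperplanes $C_1,\dots,C_m$, not necessarily distinct, with a common point in $S$, and an $x^0\in S$, such that the sequence (2) converges to a point outside $C$.*

**Proof.** We may assume that $W:=\sum_kw_1^k<+\infty$. Fix $z\in S$ and, by Proposition 2(d), an $\alpha>0$ for which $L=L(z,\alpha)$ is regular and compact. Let $G$ be the diameter of $\nabla f(L)$. Take orthonormal vectors $u,v$. For sufficiently small $s>0$, the point $x^0:=\nabla f^*(\nabla f(z)+sv)$ lies in $L$. Choose $\delta>0$ with $\delta GW\le s/2$, and set

$$C_1:=\{x\mid\langle u+\delta v,x-z\rangle=0\},\qquad C_i:=\{x\mid\langle u,x-z\rangle=0\}\quad(i\ge2).$$

By Theorem 9, $x^k\to x^*\in L$.

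By (24), $\nabla f(P_i(x^k))-\nabla f(x^k)$ is a multiple of $u$ for $i\ge2$. For $i=1$ it equals $\theta_k(u+\delta v)$ with $|\theta_k|\le G$. Hence $\nabla f(x^*)-\nabla f(z)$ lies in the span of $u$ and $v$, and

$$\langle v,\nabla f(x^*)-\nabla f(z)\rangle\ge s-\delta GW>0.$$

In particular $x^*\ne z$. If $x^*$ belonged to $C$, then $x^*-z$ would be orthogonal to $u$ and $v$. This would give $\langle\nabla f(x^*)-\nabla f(z),x^*-z\rangle=0$, contrary to strict convexity. ■

Theorems 9 and 15 together give an exact criterion. Let $m,n\geq2$, and let $f$ be as in case (a) or (b) of Proposition 2. Consider all problems in which each $C_i$ meets $S$ and $C$ meets $\operatorname{dom} f$. *A prescribed sequence of weights makes (2) converge to a solution of every such problem, from every $x^0\in S$, if and only if it satisfies (3).*

One might expect sets with summable weights to be negligible, so that $z$ would only have to lie in the other sets. This is false, because small weights need not produce small steps.

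**Example 16** Use entropy projections, and add $C_3=\{x_1=x_2\}$ to the two lines of Remark 14. The projection of $(1,t)$ onto $C_3$ is $(\sqrt t,\sqrt t)$. For $0<t<e^{-2}$, a step that uses only $C_3$, with weight $w=2/\log(1/t)$, sends $(1,t)$ to

$$(t^{w/2},\,t^{1-w/2})=(1/e,\ et).$$

In stage $s=1,2,\dots$, alternate full projections onto $C_1$ and $C_2$ until the iterate is $(1,t)$ with $2/\log(1/t)\le2^{-s}$, and then make one such step. Every stage is finite, by Theorem 9 applied to $C_1$ and $C_2$.

The weights of $C_3$ are summable. The two sets whose weights have divergent sums meet at $(1,0)\in\operatorname{dom} f$. Nevertheless, both $(1,0)$ and $(1/e,0)$ are cluster points of the iterates.

## 7 Appendix: Definitions and Results Used in the Paper

**Definition 17** *A closed proper convex function $f$ on $R^n$ is a Legendre function if $S=\operatorname{int}(\operatorname{dom} f)$ is nonempty, $f$ is differentiable and strictly convex on $S$, and $\|\nabla f(y^\nu)\|\to\infty$ whenever $y^\nu\in S$ tends to a boundary point of $S$.*

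**Theorem 18** ([16, Theorem 26.5]) *If $f$ is a Legendre function with conjugate $f^*$, then $\nabla f$ is a homeomorphism of $S$ onto the convex set $\operatorname{int}(\operatorname{dom} f^*)$, with inverse $\nabla f^*$.*

**Theorem 19** ([3, Theorem 3.12 and Proposition 3.16]) *Let $f$ be a Legendre function, let $\Omega$ be a closed convex set that meets $S$, and let $x\in S$. Then $D(\cdot,x)$ has a unique minimizer $p$ over $\Omega\cap\operatorname{dom} f$. It lies in $S$ and satisfies*

$$\langle\nabla f(x)-\nabla f(p),c-p\rangle\le0\qquad\text{for all }c\in\Omega,\tag{24}$$

$$D(c,x)-D(c,p)\ge D(p,x)\qquad\text{for all }c\in\Omega\cap\operatorname{dom} f.\tag{25}$$

**Definition 20** ([7, Definition 7]) *A function $f$ is a Bregman function with zone $S$ if:*

*(i) it is finite, continuous and strictly convex on $\operatorname{cl}S$;*

*(ii) it is continuously differentiable on $S$;*

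*(iii) all sets $L(z,\alpha)$ with $z\in\operatorname{cl}S$ are bounded;*

*(iv) $y^\nu\in S$ and $y^\nu\to y$ imply $D(y,y^\nu)\to0$;*

*(v) a bounded sequence $u^\nu\in\operatorname{cl}S$ converges to $y$ whenever $y^\nu\in S$, $y^\nu\to y$ and $D(u^\nu,y^\nu)\to0$.*

**Definition 21** ([3, Definition 5.2]) *A Legendre function $f$ is Bregman/Legendre if it has the following properties.*

*BL0. The set $\operatorname{dom} f^*$ is open.*

*BL1. All sets $L(z,\alpha)$ with $z\in(\operatorname{dom} f)\setminus S$ are bounded.*

*BL2. If $z\in(\operatorname{dom} f)\setminus S$, $y^\nu\in S$, $y^\nu\to y\in\operatorname{bd}S$ and $\{D(z,y^\nu)\}$ is bounded, then $y\in\operatorname{dom} f$ and $D(y,y^\nu)\to0$.*

*BL3. If $u^\nu,y^\nu\in S$ converge to $u,y\in(\operatorname{dom} f)\setminus S$, respectively, and $D(u^\nu,y^\nu)\to0$, then $u=y$.*

**Theorem 22** (Hoffman [12]) *If $Q=\{x\mid\langle a^r,x\rangle\le b_r,\ r=1,\dots,s\}$ is nonempty, there is an $H$ such that $\operatorname{dist}(x,Q)\le H\max_r\max\{0,\langle a^r,x\rangle-b_r\}$ for all $x\in R^n$.*

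## References

[1] R. Aharoni and Y. Censor, Block-iterative projection methods for parallel computation of solutions to convex feasibility problems, *Linear Algebra and Its Applications*, 120:165–175, 1989.

[2] R. Aharoni, P. Duchet and B. Wajnryb, Successive projections on hyperplanes, *Journal of Mathematical Analysis and Applications*, 103:134–138, 1984.

[3] H.H. Bauschke and J.M. Borwein, Legendre functions and the method of random Bregman projections, *Journal of Convex Analysis*, 4:27–67, 1997.

[4] H.H. Bauschke, J.M. Borwein and P.L. Combettes, Bregman monotone optimization algorithms, *SIAM Journal on Control and Optimization*, 42:596–636, 2003.

[5] H.D. Block and S.A. Levin, On the boundedness of an iterative procedure for solving a system of linear inequalities, *Proceedings of the American Mathematical Society*, 26:229–235, 1970.

[6] L.M. Bregman, The relaxation method of finding the common point of convex sets and its application to the solution of problems in convex programming, *USSR Computational Mathematics and Mathematical Physics*, 7:200–217, 1967.

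[7] Y. Censor and G.T. Herman, Block-iterative algorithms with underrelaxed Bregman projections, *SIAM Journal on Optimization*, 13:283–297, 2002.

[8] Y. Censor, D. Reem and M. Zaknoon, A generalized block-iterative projection method for the common fixed point problem induced by cutters, arXiv:2204.09770, 2022.

[9] Y. Censor and S. Reich, Iterations of paracontractions and firmly nonexpansive operators with applications to feasibility and optimization, *Optimization*, 37:323–339, 1996.

[10] Y. Censor and S.A. Zenios, *Parallel Optimization: Theory, Algorithms, and Applications*, Oxford University Press, New York, 1997.

[11] G.M. Graf, Asymptotic completeness for $N$-body short-range quantum systems: a new proof, *Communications in Mathematical Physics*, 132:73–101, 1990.

[12] A.J. Hoffman, On approximate solutions of systems of linear inequalities, *Journal of Research of the National Bureau of Standards*, 49:263–265, 1952.

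[13] V. Kostic and S. Salzo, The method of Bregman projections in deterministic and stochastic convex feasibility problems, arXiv:2101.01704, 2021.

[14] E. Pauwels, On the nature of Bregman functions, arXiv:2302.02689, 2023.

[15] G. Peyré, Robust sublinear convergence rates for iterative Bregman projections, arXiv:2602.01372, 2026.

[16] R.T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, 1970.

[17] G. Wang, Sharp $O(1/k)$ convergence rate for the Sinkhorn algorithm via a local analysis, arXiv:2606.28973, 2026.
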